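\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\S{\mathcal S}
\def\G{\mathcal G}
\def\W{\mathcal W}
\def\Cf{\mathcal C_f}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\eps{\varepsilon}

\title{An Asymptotic Approximation Scheme for Routing Labeled Discs\\
in Wide Workspaces at Any Density below Close Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimum-makespan routing of labeled unit discs in the plane, and of
unit balls in space, among obstacles. First, we show that any unit-speed paths
whose local density stays below $1-\eps$ times the packing limit can be followed
without collisions at speed $1+\eps$, with a deviation that depends neither on
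the number of paths nor on their duration. Second, we give a deterministic
algorithm that computes plans of makespan at most $(1+\eps)t_{\min}+B$, where
$t_{\min}$ is the optimum and $B$ depends only on $\eps$. It assumes that the
starts, and likewise the goals, are at least $2+\eps$ apart, which allows planar
densities approaching $90.69\%$. It also assumes that the workspace, of diameter
$\Delta$, has no narrow features or very sharp corners at scale
$B\sqrt{\log\Delta}$. The running time is polynomial in $\Delta$.
\end{abstract}

\section{Introduction}
A fleet of robots uses its floor space best when the robots stand close together,
and it is most productive when they arrive as early as possible. These two aims
pull against each other. Without assumptions on spacing, it is PSPACE-hard to
decide whether labeled unit discs in a polygon with holes can reach their goals
at all \cite{Abr}. Minimizing the completion time, or {\em makespan}, is NP-hard
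on grids. Moreover, $n$ touching discs in the empty plane may need time
$\Omega(n^{1/4})$ for a rearrangement that displaces each of them by only a
constant \cite{Dem}. It is therefore natural to ask how much spacing an efficient
algorithm needs, and how close to the optimum it can get.

Constant-factor approximations of the makespan are known for obstacle-free grids
\cite{Dem,Yu} and for well-separated discs in the plane \cite{Dem}. The work
closest to this paper is that of Chinta, Han and Yu \cite{CHY}. They obtain a
constant factor for discs more than $8/3$ apart in an empty rectangle, which
corresponds to a density of about $51\%$. Since the factor is large, they add an
integer programming method that is near-optimal in experiments but has no
polynomial time bound, and they ask for guarantees at higher density. Guo and Yu
\cite{GY} achieve an asymptotic ratio of at most $1.5$ on random grid instances
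with up to half of the vertices occupied. Among obstacles, the guarantees for
many labeled discs concern total path length. There is a constant factor when
starts and goals have private revolving areas \cite{AGHT}, and a factor $O(n)$
when they have clearance $2$ from the obstacles \cite{FFG}. Recent exact makespan
algorithms for square robots take time doubly exponential in the number of robots
\cite{dB}. The constant-factor methods for makespan cannot simply be tuned to
approach the optimum. A triangular grid loses a factor $2/\sqrt3$ even for one
disc, and the usual lower bound, the largest start-goal distance, does not see
congestion.

In this work, we show that near-optimality, polynomial running time, and nearly
the highest possible density can be had together. The contributions are as
follows. {\em (i)} In every dimension $m\ge2$, arbitrary unit-speed paths whose
local density stays below $1-\eps$ times the packing limit can be tracked by
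non-overlapping unit balls of speed $1+\eps$. The tracking error depends only on
$m$, $\eps$, and the scale at which density is measured
(Theorem~\ref{t:track}). Thus any number of dense crowds can pass through one
another at almost full speed. {\em (ii)} In two and three dimensions, for starts
and goals with separation $2+\eps$ in a sufficiently wide workspace with
obstacles, we compute a plan of makespan at most
$(1+\eps)t_{\min}+\exp(O(\log^2(1/\eps)))$ in time polynomial in the workspace
diameter (Theorem~\ref{t:main}). Here $t_{\min}$ is the optimum over all
continuous motions. To our knowledge, this is the first asymptotic approximation
scheme for the makespan of labeled discs at any positive density, even in an empty
square. {\em (iii)} For a randomly permuted lattice of non-touching discs filling
a large square, the optimum is asymptotically the largest start-goal distance
(Corollary~\ref{c:random}).

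Our algorithm solves a fractional and coarse version of the time-expanded
network model of \cite{YL,CHY}, and rounds it by classical methods
\cite{BF,Karp,Rag}. Fluid relaxations were used for asymptotically optimal packet
routing in \cite{BG}. The flows considered here are density-capped versions of
Brenier's generalized flows \cite{Bre}, which Shnirelman \cite{Shn} approximated
by smooth flows in dimension at least three. Differences between crowds of rigid
discs and density-capped fluids are discussed in \cite{Mau}. The two main steps
of this paper are a recursive construction of lanes (Lemma~\ref{l:halve}),
inspired by laminates in the calculus of variations \cite{Mul}, and a way to
create spare capacity in a flow in an arbitrary workspace (Lemma~\ref{l:slack}).

\textbf{Organization}. Section~\ref{s:prelim} states the problem and the tools
that we quote. Section~\ref{s:repair} gives a constant-factor subroutine for
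small corrections. Section~\ref{s:track} proves the tracking theorem, and
Section~\ref{s:lp} derives the approximation scheme. Section~\ref{s:end}
lists open questions.

\section{Preliminaries}\label{s:prelim}
\subsection{Routing among Obstacles: Problem Statement}
We fix a dimension $m\ge2$ and refer to open unit balls in $\R^m$ as discs.
The workspace $\W\subset\R^m$ is compact and has diameter $\Delta$. The free
space $\Cf$ consists of the centers of the discs contained in $\W$. A
configuration is {\em $d$-separated} if its points are pairwise at least $d$
apart. Given starts $\S=(s_1,\ldots,s_n)$ and goals $\G=(g_1,\ldots,g_n)$ in
$\Cf$, a {\em plan} of makespan $T$ consists of $1$-Lipschitz paths
\[
p_i:[0,T]\to\Cf,\qquad p_i(0)=s_i,\quad p_i(T)=g_i,
\]
that are $2$-separated at all times. Let $t_{\min}$ be the infimum of the
makespans of all plans.

We call $\W$ {\em $(R,\eps)$-wide} if there is a $(1/R)$-Lipschitz vector field
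$\nu:\Cf\to\R^m$ with $\|\nu\|\le1$ such that
\begin{equation}\label{e:wide}
\mathbb B\big(x+r\nu(x),\,\eps r\big)\subset\Cf
\qquad\text{for all }x\in\Cf,\ 0<r\le R,
\end{equation}
where $\mathbb B(x,r)$ is the open ball of radius $r$ about $x$. In words, there
is a slowly varying direction in which to step away from the obstacles. If $\Cf$
is a box with center $c$ and sides $w_j$, then
$\nu_j(x)=2(c_j-x_j)/(\sqrt m\,w_j)$ shows that $\W$ is
$(\min_jw_j/2,1/\sqrt m)$-wide. Another example is a polygon with holes whose
angles are bounded away from $0$ and $2\pi$. There $R$ can be taken proportional
to the least distance between a vertex and a non-incident edge, once that
distance is large, and $\nu$ is a sum of the inward normals of nearby edges with
cutoff weights.

Algorithms run on a real RAM with a floor operation. They are given $\Delta$,
may evaluate $\nu$, and may test whether a ball lies in $\Cf$. As in \cite{CHY},
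running time is measured against the dimensions of the workspace.

Constants hidden by $O$ and $\Omega$ depend only on $m$. Cubes are half-open and,
unless stated otherwise, axis-parallel. In all proofs we assume that $\eps$ is
below a suitable constant and that $1/\eps$ is a power of two. This loses
nothing in the theorems, where $\eps$ may be decreased by a bounded factor.

\subsection{Packing and Rounding}
Let $\rho_*$ be the supremum of the number of centers per unit volume in a
packing of discs. It equals $1/(2\sqrt3)$ for $m=2$ \cite{FT} and $1/(4\sqrt2)$
for $m=3$ \cite{Hal}, and in both cases a lattice attains it.

\begin{lemma}\label{l:pack}
Let $b\ge1$. A $2$-separated set in a cube of side $b$ has at most
$\rho_*(b+2)^m$ points. Some such set has at least $\rho_*b^m-O(b^{m-1})$ points.
\end{lemma}
\begin{proof}
For the first claim, repeat the set with period $b+2$. For the second, average
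over translates of a nearly densest packing. For $m\le3$ one may simply take the
points of the optimal lattice in the cube.
\end{proof}

Part (a) of the next lemma is the rounding theorem of Karp et al.\ \cite{Karp},
a form of the Beck--Fiala method \cite{BF}. Part (b) is the Chernoff bound
combined with Raghavan's derandomization \cite{Rag}.

\begin{lemma}\label{l:round}
Suppose that each of $n$ agents has an explicit probability distribution on
finitely many options, where an option uses a set of at most $k$ out of $N$
resources. Let $\mu_e$ be the expected number of agents using resource $e$.
Either of the following can be achieved in deterministic polynomial time by
choosing one option of positive probability for each agent.
\begin{enumerate}
\item[(a)] Each resource $e$ is used at most $\mu_e+k$ times.
\item[(b)] Each resource is used at most $(1+\eta)\mu$ times, provided that
$\mu\ge\max_e\mu_e$, $0<\eta\le1$, and $\eta^2\mu\ge3\ln(2N)$.
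\end{enumerate}
\end{lemma}

\section{Connecting Nearby Configurations with Constant Stretch}\label{s:repair}
This section and the next take place in $\R^m$ without obstacles. We first need
a way to correct small errors of position. Its constant may be large, because it
will run for only a small fraction of the time. The proof opens a path by pushing
other discs aside, an idea also used in \cite{FFG}, and it routes through random
intermediate destinations as in \cite{VB}.

\begin{proposition}\label{p:repair}
Let $0<\eta\le1/2$ and $D\ge1$. Two $(2+\eta)$-separated configurations $(x_i)$
and $(y_i)$ with $\max_i\|x_i-y_i\|\le D$ can be joined in $\R^m$ by a plan of
makespan $O(\eta^{-m-1}D)$, computable in time polynomial in $n$, $D$ and $1/\eta$.
\end{proposition}
\begin{proof}
Divide $\R^m$ into grid cubes of side $L=C/\eta$, called cells, where $C$ is a
large constant. Continuously contract the centers in each cell toward the center
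of the cell, down to the ratio $2/(2+\eta)$. In each coordinate this map has
slope at least $2/(2+\eta)$ and only upward jumps, so all distances stay at
least $2$. The centers now lie in the {\em cores} of the cells, which are
surrounded by margins of width at least $C/5$. We do the same to the goal
configuration. It remains to connect the two contracted configurations.

{\em Transfers.} Call a point interior if it is at least $10$ from the boundary
of its cell, and suppose that all discs are at interior points. Write $x^1$ for
the first coordinate of $x$. To extract the disc at $p$, translate each other
disc $x$ of its cell by $2e_1$ if $x^1\ge p^1$, and by $-2e_1$ otherwise. No
distance within the cell decreases. The disc at $p$ can then slide in direction
$e_2$ until it is at distance $2$ from the cell boundary, after which the others
move back. It is now free to travel along the boundary or into an adjacent cell.
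The reverse procedure inserts it at any interior point that is at least $2$ from
the other discs. Such a {\em transfer} takes time $O(L)$, and transfers involving
disjoint sets of cells can run concurrently.

{\em A common template.} Identify all cells by translation. We construct a
$2$-separated set $Q$ in the core such that, for the start or goal content $P$ of
any cell and every real $u$,
\begin{equation}\label{e:template}
|P\cap\{x^1\le u\}|\le|Q\cap\{x^1<u+2\}|.
\end{equation}
Begin with $Q=\emptyset$. Whenever \eqref{e:template} fails, replace $Q$ by
$(P\cap\{x^1\le u\})\cup(Q\cap\{x^1\ge u+2\})$. This set is $2$-separated and
strictly larger, so the process stops with $N:=|Q|=O(L^m)$.

List $P$ as $p_1,p_2,\ldots$ and $Q$ as $q_1,q_2,\ldots$ by increasing first
coordinate. By \eqref{e:template}, $q_k^1<p_k^1+2$. Hence $q_k-4e_1$ is more than
$2$ away from every $p_l$ with $l\ge k$, and we can transfer the disc at $p_k$ to
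$q_k-4e_1$ for $k=1,2,\ldots$ in turn. This takes time $O(L^{m+1})$, and the same
applies to the goals. Add $c$ spare sites in the margin to the sites $Q-4e_1$.
Here $c$ is a constant depending only on $m$, and $C$ is chosen after $c$ so that
all sites are interior and $2$-separated. Within a cell, $O(N)$ transfers
rearrange the discs on these sites arbitrarily. It therefore suffices to bring
every disc to its goal cell without ever putting more than $N+c$ discs in a cell.

{\em Routing between cells.} By K\H{o}nig's edge coloring theorem, the discs
split into $N$ classes, each with at most one start and one goal per cell. We
route one class at a time. The other classes occupy fewer than $N$ sites per cell.

Index the cells by $\Z^m$ and put $k=\lceil D/L\rceil$. A disc going from cell
$a$ to cell $a'$ picks a uniform cell $z\in a+\{0,\ldots,k-1\}^m$. It travels
from $a$ to $z$ to $a'$ in $2m$ phases, changing one coordinate per phase. After
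a given phase, some $j$ of its coordinates are those of $z$, and the rest are all
those of $a$ or all those of $a'$. So only $O(k^j)$ discs of the class can be in
a given cell, each with probability at most $k^{-j}$. By Lemma~\ref{l:round}(a),
we can fix the cells $z$ so that every cell holds $O(1)$ discs of the class after
every phase.

Within a phase, each disc advances one cell per round until it arrives. Discs
that share a cell and are still moving in the same direction began the phase in
the same cell. Thus the load is $O(1)$ throughout, which determines $c$. A round
takes $O(1)$ batches of concurrent transfers, and a class takes $O(k)$ rounds.
The total time is $O(L^{m+1}+NkL)=O(\eta^{-m-1}D)$.
\end{proof}

\section{Translating Crowded Paths to Collision-Free Paths with Minimal Loss of
Speed}\label{s:track}
A dense crowd with a common velocity can move as a rigid packing. Two crowds with
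velocities $v$ and $w$ can pass through each other in lanes parallel to $v-w$.
For three or more velocities there need be no common lane direction, so we use
lanes at many scales. At each scale the velocities are divided into groups, and
near any point at most one velocity from each group is present. Two groups can
then be merged by forming finer lanes, since locally only two velocities have to
be separated. The lanes are rebuilt at regular intervals, at a cost that is small
compared with the distance traveled in between.

Set $\delta=\eps^{5m}$ and $K_0=\eps^{-3m}$, and let
$V=\{v\in\eps^2\Z^m:\|v\|\le1+\eps/2\}$. Then $|V|\le K_0$, and $K_0$ is a power
of two. A {\em $(K,h,\rho)$-drift} is a motion $x_i+tv_i$ of the $n$ centers, with
$v_i\in V$ and $0\le t\le\tau:=\delta^{-4}h$, together with a partition of $V$
into $K$ possibly empty groups, such that at all times:
\begin{enumerate}
\item[(D1)] every cube of side $h$ contains at most $\rho h^m$ centers;
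\item[(D2)] centers with different velocities from the same group are at least
$h/\delta$ apart.
\end{enumerate}
Discs in a drift may overlap or even coincide. The {\em jump} between
configurations $(x_i)$ and $(y_i)$ is $\max_i\|x_i-y_i\|$. A sequence of motions
{\em replaces} a drift if it has the same total duration. The {\em cost} of the
replacement is the sum of the jumps between consecutive motions, the jump between
the two initial configurations, and the jump between the two final ones. By the
triangle inequality, costs add under repeated replacement. Finally, a
{\em cruise} is a motion with constant velocities in $V$ that is
$(2+\eps^2)$-separated at all times.

\begin{lemma}\label{l:base}
A $(1,h,\rho)$-drift with $h\ge1/\delta$ and $\rho\le(1-\eps/2)\rho_*$ can be
replaced by a cruise at cost $O(h)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:pack} and scaling, a cube of side $h$ contains a
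$(2+\eps^2)$-separated set of $(1-O(\eps^2))\rho_*h^m\ge\rho h^m$ points at
distance at least $2$ from its boundary. In each cube of the grid of side $h$,
move the initial centers to distinct points of such a set, and keep the
velocities. Discs with equal velocities keep their distance. By (D2), other pairs
stay at least $h/\delta-O(h)>3$ apart.
\end{proof}

\begin{lemma}\label{l:halve}
Let $K\le K_0$ be even, $h\ge\delta^{-8}$ and $\rho\le\rho_*$. A
$(K,h,\rho)$-drift of duration $\tau$ can be replaced, at cost $O(\delta\tau)$,
by a sequence of $(K/2,\,\delta^7h,\,\rho+O(K\delta))$-drifts.
\end{lemma}
\begin{proof}
We use three smaller scales,
\[
\sigma=\delta^3h,\qquad \ell=\delta^4h,\qquad h'=\delta^7h.
\]
They are the duration of the new drifts, the period of the lanes, and the new
resolution. Note that $\sigma=\delta^{-4}h'$, as the definition requires.

{\em Smoothing.} Let $\chi$ be the uniform probability density on
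$[-h/2,h/2)^m$, let $\psi=\chi*\chi$, and define
\[
f_v(x,t)=\sum_{i:\,v_i=v}\psi(x-x_i-tv).
\]
By (D1), the sum of $f_v(\cdot,t)$ over any set of velocities is the convolution
of $\chi$ with a function taking values in $[0,\rho]$ almost everywhere. Such a
sum is therefore at most $\rho$ and $O(1/h)$-Lipschitz in $x$.

Let disc $i$ sample a point from $\psi(\cdot-x_i)$ and round it to the nearest
point of $h'\Z^m$. Apply Lemma~\ref{l:round}(a) with $k=1$, the resources being
the pairs of a velocity and a lattice point. We obtain points $z_i\in h'\Z^m$
with $\|z_i-x_i\|=O(h)$, which we move along $z_i(t)=z_i+tv_i$. Call the points
of $h'\Z^m+tv$ the {\em $v$-sites} at time $t$. Since $h'/h=\delta^7$ and
$h'^{-m}\le\delta^2$, the number of discs of velocity $v$ on a $v$-site $z$ is at most
\begin{equation}\label{e:site}
(f_v(z,t)+\delta)\,h'^m.
\end{equation}

{\em Forming lanes.} Pair up the groups; each pair will be one new group. Divide
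$[0,\tau]$ into windows of length $\sigma$, and fix a window
$[t_0,t_0+\sigma]$. Below, $f_v$, $z_i$ and the sites refer to time $t_0$.

Let $v$ belong to the first group of a pair and $w$ to the second. Choose a unit
vector $e\perp v-w$. Tile $\R^m$ by a rotated grid of cubes of side $\ell$, with
a vertex at the origin and one axis along $e$. A tile is {\em active} for $(v,w)$
if its center is within $5\sigma$ of some $z_i$ of velocity $v$ and of some $z_j$
of velocity $w$. Tiles active for $(v,w)$ and for $(v,w')$ with $w\ne w'$ are
disjoint. Otherwise discs of velocities $w$ and $w'$ would be within $O(h)$ of
each other in the original drift, contrary to (D2). The same holds with the two
groups interchanged.

For an active tile with center $c$, put
\[
\theta(c)=\frac{f_v(c)+2\delta}{f_v(c)+f_w(c)+4\delta}.
\]
Both $\theta$ and $1-\theta$ are $\Omega(\delta)$, and $\theta$ is
$O(1/(\delta h))$-Lipschitz. Let $u(x)\in[0,1)$ be the fractional part of
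$\langle x,e\rangle/\ell$. The {\em $v$-lane} and the {\em $w$-lane} of the tile
are its parts where, respectively,
\[
0\le u\le(1-2\delta)\theta(c)
\qquad\text{and}\qquad
(1-2\delta)\theta(c)+\delta\le u\le1-\delta.
\]
Distribute the tile's discs of velocity $v$ as evenly as possible over the
$v$-sites in its $v$-lane, and do likewise for $w$. By the disjointness noted
above, each disc is moved at most once, and each $v$-site receives discs of
velocity $v$ from at most one tile. Let $y_i$ be the resulting positions, so that
$\|y_i-z_i\|=O(\ell)$. The new drift for this window is $y_i+(t-t_0)v_i$.

{\em Verification of (D2).} Discs with different velocities from the same old
group stay $h/\delta-O(h)\ge h'/\delta$ apart. Now let discs $i$ and $j$ have
velocities $v$ and $w$ as above, and suppose that their distance drops below
$\delta\ell/2$ during the window. Then $\|z_i-z_j\|\le4\sigma+O(\ell)$. So the
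tiles containing $z_i$ and $z_j$ are both active for $(v,w)$, and the two discs
were placed in their lanes. The values of $\theta$ for these tiles differ by
$O(\sigma/(\delta h))=O(\delta^2)$. Consequently
\[
\delta/2\le u(y_j)-u(y_i)\le1-\delta,
\]
and so $|\langle y_j-y_i,e\rangle|\ge\delta\ell/2$. This component of the
relative position is constant in time because $e\perp v-w$, which is a
contradiction. As $\delta\ell/2\ge h'/\delta$, (D2) holds.

{\em Verification of (D1).} An active tile contains
$(1+O(\delta^3))(\ell/h')^m$ $v$-sites. By \eqref{e:site} and the Lipschitz
bound, it contains at most $(f_v(c)+2\delta)\ell^m$ discs of velocity $v$. Its
$v$-lane is a box whose sides are all $\Omega(\delta\ell)=\Omega(h'/\delta^2)$,
so the lane contains at least $(1-3\delta)\theta(c)(\ell/h')^m$ $v$-sites. Each
of them therefore receives at most
\[
\frac{f_v(c)+f_w(c)+4\delta}{1-3\delta}\,h'^m+1
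=\big(f_v(c)+f_w(c)+O(\delta)\big)h'^m
\]
discs. The same bound holds for $w$. Sites outside active tiles still obey
\eqref{e:site}. Hence, if $F$ is the sum of the $f_v$ over a new group, then for
each velocity of that group a site $z$ holds at most $(F(z)+O(\delta))h'^m$ discs.

Consider a cube of side $h'$ with center $x$ at any time in the window. By the
new (D2), its discs from one new group all have the same velocity. They therefore
occupy a single site, which was within $O(\sigma)$ of $x$ at time $t_0$. Their
number is at most $(F(x)+O(\delta))h'^m$. Summing over the groups gives
$(\rho+O(K\delta))h'^m$.

{\em Cost.} The first and last jumps are $O(h)=O(\delta^4\tau)$. In every window,
disc $i$ stays within $O(\ell)$ of the same path $z_i(t)$. So each of the other
jumps is $O(\ell)$, and they sum to $O(\ell\tau/\sigma)=O(\delta\tau)$.
\end{proof}

Iterating Lemma~\ref{l:halve} and bridging the jumps with
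Proposition~\ref{p:repair} gives the first main result. Paths on $[0,T]$ are
understood to be constant outside this interval.

\begin{theorem}\label{t:track}
For $m\ge2$ and $0<\eps\le1/2$ there is $B_0=\exp(O(\log^2(1/\eps)))$ with the
following property. Let $b\ge1$, and let $\gamma_1,\ldots,\gamma_n:[0,T]\to\R^m$
be $1$-Lipschitz. Suppose that at all times every cube of the grid of side $b$
contains at most $(1-\eps)\rho_*b^m$ of the points $\gamma_i(t)$. Then there are
$(1+\eps)$-Lipschitz paths $p_i$ on an interval $[0,T']$, with
$T\le T'\le T+B_0b$, such that
\[
\|p_i(t)-p_j(t)\|\ge2\quad(i\ne j),\qquad \|p_i(t)-\gamma_i(t)\|\le B_0b
\]
at all times. Their initial and final configurations may be prescribed, provided
that these are $(2+\eps)$-separated and within a jump of $b$ from $(\gamma_i(0))$
and $(\gamma_i(T))$, respectively. For $m\le3$, the paths are computable from
samples of the $\gamma_i$ in time polynomial in $n$, $T$ and $B_0b$.
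\end{theorem}
\begin{proof}
Put $k=\log_2K_0$ and
\[
h=\delta^{-7k-1}b,\qquad\tau=\delta^{-4}h,\qquad H=\tau/\delta,\qquad J=\delta^{-2}.
\]
Let $x_{ij}$ be a point of $\eps^2\tau\Z^m\subset h\Z^m$ nearest to
$\gamma_i(j\tau)$. Then $v_{ij}=(x_{i,j+1}-x_{ij})/\tau$ lies in $V$. Cover
$[0,T]$ by consecutive {\em epochs}, each made of $J$ steps of duration $\tau$.

In each epoch, disc $i$ receives an offset $u_i\in h\Z^m\cap[0,H)^m$, and in step
$j$ it follows $x_{ij}+u_i+tv_{ij}$ for $0\le t\le\tau$. We choose the offsets by
applying Lemma~\ref{l:round}(a) to uniform distributions, where the option $u_i$
uses the $J$ resources $(j,v_{ij},x_{ij}+u_i)$.

Consider a cube of side $h$ at time $t$ of step $j$. For each $v\in V$, exactly
one $z_v\in h\Z^m$ has $z_v+tv$ in the cube, and these points $z_v$ are within
$O(\tau)$ of each other. So the discs that can be in the cube have their points
$\gamma_i(j\tau)$ in a common cube of side $H+O(\tau)$. There are at most
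$(1-\eps)\rho_*(H+O(\tau))^m$ of them, and each is in the small cube with
probability at most $(h/H)^m$. After rounding, the count is at most
\[
(1+O(\delta))(1-\eps)\rho_*h^m+JK_0\le(1-3\eps/4)\rho_*h^m.
\]
Giving each velocity its own group makes (D2) vacuous. Each step is thus a
$(K_0,h,(1-3\eps/4)\rho_*)$-drift.

Apply Lemma~\ref{l:halve} recursively, $k$ levels deep. The final resolution is
$b/\delta$. The density bound grows in total by $O(K_0\delta)=O(\eps^{2m})$, so
it stays below $(1-\eps/2)\rho_*$. Lemma~\ref{l:base} then completes the
replacement of each step by $\delta^{-7k}\le\delta\tau$ cruises, at total cost
$O(k\delta\tau)$.

Consecutive steps of an epoch meet without a jump. The jumps between epochs, and
those to the prescribed end configurations, are $O(H)=O(\delta J\tau)$. We join
consecutive cruises, and attach the end configurations, by
Proposition~\ref{p:repair} with $\eta=\eps^2$ and $D$ equal to the jump plus one.
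At unit speed, the cruises of an epoch take time at most $(1+\eps/2)J\tau$, and
its connections take time
\[
O(\eps^{-2m-2}k\delta J\tau)=O\big(\eps^{3m-2}\log(1/\eps)\,J\tau\big)\le\eps J\tau/2.
\]
Each epoch can therefore be executed in time exactly $J\tau$ at speed at most
$1+\eps$. It begins with every $p_i$ within $O(H)$ of $\gamma_i$. The deviation
is thus always $O(J\tau)=O(\delta^{-7k-7}b)$, and so is $T'-T$. Since $k$ and
$\log(1/\delta)$ are both $O(\log(1/\eps))$, this has the stated form. The number
of cruises and the sizes of all rounding problems are polynomial in $n$, $T$ and
$B_0b$.
\end{proof}

By Lemma~\ref{l:pack}, the theorem fails if $\rho_*$ is replaced by any larger
constant, even for stationary paths.

\section{Near-Optimal Routing among Obstacles via Linear Programming}\label{s:lp}
Theorem~\ref{t:track} reduces routing to finding paths that respect a density
bound, and the fractional version of that task is a linear program. One gap
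remains. An optimal plan may reach density $\rho_*$ on the way, whereas the
theorem needs slightly less. We close this gap first.

\subsection{Creating Spare Capacity in a Flow}
A {\em flow} of duration $T>0$ in a set $A$ is a family of random $1$-Lipschitz
paths $\Gamma_1,\ldots,\Gamma_n:[0,T]\to A$. Its density $f_t$ is the sum of the
probability densities of the points $\Gamma_i(t)$, and inequalities between
densities hold almost everywhere.

A congested region may be far from any free space, and obstacles may prevent us
from dilating it. However, the flow itself records how the crowd got there. We let
every disc take one break, during which it may walk a short way backward along
the route of another disc.

\begin{lemma}\label{l:slack}
Let $\eps$ be sufficiently small. Suppose that a flow of duration $T$ in $A$ has
$f_t\le\rho$ for all $t$, and $f_0,f_T\le(1-\eps)\rho$. Then there is a flow in
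$A$ of duration at most $(1+3\eps)T$, with the same initial and final distribution
for each disc, whose density is always at most $(1-\eps^6)\rho$.
\end{lemma}
\begin{proof}
Give each disc mass $1/\rho$, so that the density bound becomes $1$. Delay every
path by an independent uniform time in $[0,\eps T]$, and keep the notation
$\Gamma_i$, $f_t$ for the result. Its duration is $T_1=(1+\eps)T$. The hypotheses
on the density persist, and now $|f_t-f_u|\le|t-u|/(\eps T)$. With $D=\eps^2T/4$,
\begin{equation}\label{e:slow}
|f_t-f_u|\le\eps/2\qquad\text{whenever }|t-u|\le2D.
\end{equation}

We define a {\em detour at time $t\in[0,T_1]$}. Let $\pi$ be the measure on pairs
$(\omega,u)$ of a path and a time obtained as the product of the total mass
distribution of the paths and the measure $du/(2T_1)$ on $[0,t]$. Under $\pi$,
the point $\omega(u)$ has density
\[
M=\frac1{2T_1}\int_0^tf_u\,du\le\frac12.
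\]
A disc located at $x$ at time $t$ stays there with probability $1-M(x)$.
Otherwise it samples $(\omega,u)$ from $\pi$ conditioned on $\omega(u)=x$, and
follows $\omega(u-r)$ for $0\le r\le D$. Since $f_t\le1$, the mass distribution of
the sampled pairs is at most $\pi$. After time $r$ of the detour, the density is
therefore at most
\begin{align*}
f_t(1-M)+\frac1{2T_1}\int_0^tf_{u-r}\,du
&=1-(1-f_t)(1-M)+\frac1{2T_1}\int_{t-r}^t(f_0-f_u)\,du\\
&\le1-\frac{1-f_t}2+\frac r{2T_1}\Big(1-f_t-\frac\eps2\Big)\\
&\le1-\frac{\eps r}{4T_1}.
\end{align*}
The first inequality uses $f_0\le1-\eps$ and \eqref{e:slow}.

In a {\em break at time $t$}, the discs make this detour, rest for time $\eps T$,
retrace the detour, and then resume their own paths. The resulting flow lies in
$A$ and has duration $T_2=T_1+\eps T+2D\le(1+3\eps)T$. Its density is always at
most $1$, and at most $1-\eps D/(4T_1)$ during the rest.

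Now choose $t$ uniformly in $[0,T_1]$, which averages these densities. At a time
in $[2D,T_2-2D]$, the rest is in progress with probability at least $D/T_1$. The
density is then at most $1-\eps D^2/(4T_1^2)=1-\Omega(\eps^5)$. At a time before
$2D$, the break has not begun with probability at least $1/2$, and in that case
the density is at most $1-\eps/2$ by \eqref{e:slow}. Symmetrically, after
$T_2-2D$ the break is over with probability at least $1/2$, and in that case the
density is at most $1-\eps/2$. In all cases the average is at most $1-\eps^6$.
\end{proof}

\subsection{Linear Programming Model and Its Rounding}
Let $m\le3$. Assume that $\S$ and $\G$ are $(2+\eps)$-separated and that $\W$ is
$(R,\eps)$-wide, where $R=B\sqrt{\log\Delta}$ and $B=\exp(C\log^2(1/\eps))$ for a
large constant $C$. Put $\eta=\eps^8$, and let $B_0\ge1$ be the constant of
Theorem~\ref{t:track} for accuracy $\eta$. For an integer guess $T\ge1$ of the
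makespan, define
\[
a=\eta^{-2}\Big(1+\sqrt{\min\{T,\log\Delta\}}\Big),\qquad
\tau=a/\eta,\qquad b=\tau/\eta,\qquad r=10B_0b/\eps.
\]
If $C$ is large enough, then $r\le\eta R$.

Let $\Phi(x)=x+r\nu(x)$. For $0\le t\le r$, the map $x\mapsto x+t\nu(x)$ changes
distances by a factor between $1-\eta$ and $1+\eta$. Moving along these segments
is thus a valid plan of makespan $r$ from $\S$ to $\Phi(\S)$, and likewise for
$\G$. The configurations $\Phi(\S)$ and $\Phi(\G)$ are $(2+\eps/2)$-separated.
By \eqref{e:wide}, the ball of radius $10B_0b$ about any point of $\Phi(\Cf)$
lies in $\Cf$.

Form a graph whose vertices are the points $z\in a\Z^m$ with
$\mathbb B(z,5B_0b)\subset\Cf$. It has an arc $zz'$, loops included, whenever
$\|z-z'\|\le(1+\eps)\tau$. Let $J=\lceil(1+\eps)T/\tau\rceil$ and
$\mu=\lfloor(1-\eps^7)\rho_*a^m\rfloor$. The program $\mathrm{LP}(T)$ has
variables $x_{i,zz',j}\ge0$ and $y_{i,z,j}$, the fractions of disc $i$ on an arc
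and at a vertex in step $j$. Its constraints are
\begin{align*}
&y_{i,z,j}=\sum_{z'}x_{i,zz',j},\qquad y_{i,z,j+1}=\sum_{z'}x_{i,z'z,j}
\qquad(0\le j<J),\\
&y_{i,z,0}=0\ \text{ if }\|z-\Phi(s_i)\|>\tau,\qquad
y_{i,z,J}=0\ \text{ if }\|z-\Phi(g_i)\|>\tau,\\
&\sum_zy_{i,z,0}=1,\qquad\sum_iy_{i,z,j}\le\mu\qquad(0\le j\le J).
\end{align*}
The discs interact only through the last constraint, which limits volume. Let
$T_{\max}=\lceil\Delta^{3m}\rceil$.

\begin{lemma}\label{l:feasible}
$\mathrm{LP}(T)$ is feasible for every integer $T>t_{\min}$. If each $s_i$ is
joined to $g_i$ by a curve in $\Cf$, then $\mathrm{LP}(T_{\max})$ is feasible.
\end{lemma}
\begin{proof}
Take a plan $(p_i)$ of makespan $T$ and put $\Gamma_i(t)=\Phi(p_i(t/(1+\eta)))+U$,
where $U$ is uniform in $[0,a)^m$. This is a flow of duration $(1+\eta)T$. The
points $\Phi(p_i)$ are $2(1-\eta)$-separated, so by Lemma~\ref{l:pack} the density
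is at most $(1+O(\eta))\rho_*$. At both ends it is at most
\begin{equation}\label{e:ends}
\rho_*\Big(\frac1{1+\eps/4}+\frac2a\Big)^m\le(1-\eps/4)\rho_*.
\end{equation}
Lemma~\ref{l:slack}, applied with $\eps/4$, gives a flow of duration at most
$(1+\eps)T$ and density at most $(1-2\eps^7)\rho_*$ that stays within $O(a)$ of
$\Phi(\Cf)$. Sample it at the times $j\tau$ and round to the nearest point of
$a\Z^m$. The rounded points are vertices, and consecutive ones are at most
$\tau+O(a)\le(1+\eps)\tau$ apart. The first and last are within $O(a)\le\tau$ of
$\Phi(s_i)$ and $\Phi(g_i)$. The expected load of a vertex is at most
$(1-2\eps^7)\rho_*a^m\le\mu$. This proves the first claim.

For the second, apply $\Phi$ to a curve from $s_i$ to $g_i$, sample it finely, and
round. After shortening, this gives a path with $O(\Delta^m)$ arcs between the
vertices nearest to $\Phi(s_i)$ and $\Phi(g_i)$. In each of $n$ consecutive
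periods, send a $1/n$ fraction of every disc along its path. The waiting load is
at most a convex combination of the initial and final loads, which are at most
$(1-\eps/4)\rho_*a^m$ as in \eqref{e:ends}. The moving mass is $1$ in total, so
the capacities hold. Since $n=O(\Delta^m)$, we use $O(\Delta^{2m})$ steps. By
\eqref{e:wide}, $\Delta\ge\eps R\ge\tau$. Hence $\Delta$ is large and
$J\ge\Delta^{3m-1}$ steps are available.
\end{proof}

\begin{lemma}\label{l:realize}
From a solution of $\mathrm{LP}(T)$ with $T\le T_{\max}$, a plan of makespan
$(1+O(\eps))T+\exp(O(\log^2(1/\eps)))$ can be computed in time polynomial in $\Delta$.
\end{lemma}
\begin{proof}
Decompose the flow of each disc into polynomially many paths, and apply
Lemma~\ref{l:round} with the pairs $(z,j)$ as resources. There are
$N=\Delta^{O(1)}$ resources, each path uses $J+1\le2T$ of them, and
$\mu=\Omega(\eta^{-4}\min\{T,\log\Delta\})$. Use part (a) if $T\le\log\Delta$ and
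part (b) otherwise. Either way we get one path per disc, with all loads at most
$(1+\eta)\mu$.

Traverse each arc in time $(1+\eps)\tau$ to obtain $1$-Lipschitz paths $\gamma_i$.
The discs lying in a cube of side $b$ were, at the start of the current step, on
vertices in a cube of side $b+O(\tau)$. Their number is at most
\[
(1+\eta)\mu\Big(\frac{b+O(\tau)}a\Big)^m
\le(1+O(\eta))(1-\eps^7)\rho_*b^m\le(1-\eta)\rho_*b^m.
\]
Theorem~\ref{t:track}, with accuracy $\eta$, now gives collision-free paths from
$\Phi(\S)$ to $\Phi(\G)$. They stay within $B_0b+2\tau<5B_0b$ of vertices of the
graph, and hence in $\Cf$. Slow them down by the factor $1+\eta$, and attach the
motions from $\S$ and to $\G$. The makespan is at most
\[
2r+(1+\eta)\big((1+\eps)J\tau+B_0b\big)\le(1+O(\eps))T+B_1\sqrt T,
\]
where $B_1=O(B_0\eta^{-4}\eps^{-1})$. The claimed bound follows from
$B_1\sqrt T\le\eps T+B_1^2/\eps$. Finally, $n$, $T$ and $B_0b\le\Delta$ are all
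bounded by fixed powers of $\Delta$.
\end{proof}

The algorithm solves $\mathrm{LP}(T)$ for $T=1,2,\ldots,T_{\max}$ and applies
Lemma~\ref{l:realize} to the first feasible program. If there is none, it reports
that the instance has no solution.

\begin{theorem}\label{t:main}
There is a constant $C$ such that the following holds for $m\in\{2,3\}$,
$0<\eps\le1/2$ and $B=\exp(C\log^2(1/\eps))$. Let $\W$ have diameter $\Delta$ and
be $(B\sqrt{\log\Delta},\eps)$-wide, and let $\S$ and $\G$ each be
$(2+\eps)$-separated. A plan exists if and only if each $s_i$ is joined to $g_i$
by a curve in $\Cf$. In that case a deterministic algorithm computes a plan of
makespan at most
\[
(1+\eps)\,t_{\min}+B
\]
in time $\Delta^{O(1)}$, where the exponent does not depend on $\eps$.
\end{theorem}
\begin{proof}
The curves are clearly necessary. If they exist, then by Lemma~\ref{l:feasible}
the algorithm finds a feasible $T$, and Lemma~\ref{l:realize} produces a plan.
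So $t_{\min}$ is finite, and Lemma~\ref{l:feasible} gives $T\le t_{\min}+1$.
Running the algorithm with a sufficiently small constant multiple of $\eps$, and
enlarging $C$, gives the stated makespan. The programs have integer data, and
their number and sizes are polynomial in $\Delta$.
\end{proof}

The theorem needs no separation between starts and goals, and discs may touch the
obstacles. It covers every empty rectangle or box whose sides are all at least
$2B\sqrt{\log\Delta}+2$.

\subsection{Random Instances}
The dense experiments of \cite{CHY} relabel a triangular pattern of discs and
compare the makespan with a lower bound that ignores collisions. For random
labels in a large square, the Euclidean version of that bound is asymptotically
exact, however close the pattern is to a densest packing.

\begin{corollary}\label{c:random}
Fix a planar lattice with minimum distance greater than $2$. Let $\W=[0,w]^2$,
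let $\S$ list the lattice points in $\Cf$, and let $\G$ be a uniformly random
permutation of $\S$. As $w\to\infty$, both $t_{\min}/w$ and
$\max_i\|s_i-g_i\|/w$ tend to $\sqrt2$ in probability.
\end{corollary}
\begin{proof}
Fix a small $\eps$ and contract both configurations about the center of $\W$ by
the factor $1-\eps$. This takes time $O(\eps w)$ and leaves them
$(2+\eps)$-separated. They now fill a square $A$ at distance $\Omega(\eps w)$ from
the boundary of $\Cf$. Choose coordinates so that $A=[0,w']^2$.

Taking absolute values of coordinates in $[-w',w']$ folds the torus
$(\R/2w'\Z)^2$ onto $A$. Lift every start and goal to an independent uniform
preimage. Join the two lifts of each disc by a shortest segment, traverse it at
constant speed in time $\sqrt2w'$, and fold it back. This gives $1$-Lipschitz
paths $\gamma_i$ in $A$.

Rescale by $1/w'$. The number of lifted pairs in a product of two rectangles has
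variance $O(n)$, and its mean divided by $n$ tends to the uniform measure of the
product. So the empirical distribution of the pairs converges weakly, in
probability, to the uniform distribution. In particular, with high probability
some disc travels between nearly opposite corners, which gives the lower bounds.
For a uniform pair, the point at any fixed fraction of the segment is uniform on
the torus, by translation invariance. Its fold is uniform on $A$.

Let $B_0$ be the constant of Theorem~\ref{t:track} for accuracy $\eps/2$, and put
$b=w'/q$ for a fixed integer $q\ge B_0/\eps^2$. With high probability every grid
square of side $b$ contains at most $(1+o(1))n/q^2\le(1-\eps/2)\rho_*b^2$ of the
points $\gamma_i(t)$. This holds uniformly in $t$, since the rescaled paths are
equicontinuous. Theorem~\ref{t:track} yields collision-free paths that stay within
$\eps^2w$ of $A$, and hence in $\Cf$. So $t_{\min}\le(1+O(\eps))\sqrt2w$ with high
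probability, and $\eps$ was arbitrary.
\end{proof}

\section{Conclusion and Future Work}\label{s:end}
For $(2+\eps)$-separated discs in a sufficiently wide workspace, the optimal
makespan is determined, up to a factor $1+\eps$ and an additive constant, by a
linear program in which the discs interact only through their volume. A plan of
that quality can be computed in time polynomial in the diameter of the workspace.
The constant $B$ is very large, so the construction is not practical as it stands.

Two questions seem most relevant. The first is whether the deviation in
Theorem~\ref{t:track} can be made polynomial in $1/\eps$. Our bound comes from
$O(\log(1/\eps))$ nested scales of lanes, and we do not know whether so many are
needed. The second is whether the factor $\sqrt{\log\Delta}$ can be removed from
the width assumption. It is needed only to round the linear program.

\end{document}
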